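\documentclass[fleqn,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{rem}[defin]{Remark}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{prop}[defin]{Proposition}

\def\hil{{\mathcal H}}
\def\X{{\mathcal X}}
\def\ep{\varepsilon}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\centerline{\LARGE {\bf An elementary proof of finite-size bounds}}
\centerline{\LARGE {\bf in quantum state discrimination}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
\noindent
When two states of a finite-dimensional quantum system are to be told apart from $n$ copies, the optimal errors decay exponentially in $n$. Audenaert, Mosonyi and Verstraete gave three explicit estimates for finite $n$: an upper bound on the Hoeffding error and, for states of finite relative entropy, an upper and a lower bound on the Stein error. We give a self-contained proof in which the only operator-theoretic step is an orthogonal projection onto the graph of a matrix. It needs no operator monotonicity, data processing or duality. Both upper bounds are obtained as originally stated. So is the lower bound when the allowed type I error $\ep$ is at least $1-e^{-1/2}$, which covers every $\ep$ to which the original argument applies. We show that the stated lower bound is false for small $\ep$, and that it holds for all $\ep\in(0,1)$ once $3/n$ is subtracted from it.
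\end{abstract}

\section{Introduction}

Let $\rho$ and $\sigma$ be density operators on a finite-dimensional Hilbert space $\hil$, with non-orthogonal supports. We are given a system in one of the states $\rho_n:=\rho^{\otimes n}$ and $\sigma_n:=\sigma^{\otimes n}$ and have to decide which. A \emph{test} is an operator $0\le T\le I$ on $\hil^{\otimes n}$, representing the decision for $\rho$. Its \emph{type I} and \emph{type II errors} are
\[
\alpha_n(T):=\Tr\rho_n(I-T),\qquad \beta_n(T):=\Tr\sigma_nT,
\]
and the trade-off between them is described by
\[
\beta_{n,\ep}:=\min\{\beta_n(T):\ T\text{ test},\ \alpha_n(T)\le\ep\},\qquad \ep\in(0,1).
\]

Logarithms are natural, and powers of states are taken on their supports. We write $S:=\Tr\rho(\log\rho-\log\sigma)$ for the relative entropy, and
\[
Z(t):=\Tr\rho^t\sigma^{1-t},\qquad \psi(t):=\log Z(t).
\]
The R\'enyi relative entropies and the Hoeffding distances are
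\[
S_t:=\frac{\psi(t)}{t-1},\qquad H_r:=\sup_{0\le t<1}\frac{-tr-\psi(t)}{1-t}.
\]
As $n\to\infty$, the rate $-\frac1n\log\beta_{n,\ep}$ tends to $S$ \cite{HP,ON}, and $-\frac1n\log\beta_{n,e^{-nr}}$ tends to $H_r$ \cite{Hayashi,Nagaoka}. The main theorem of Audenaert, Mosonyi and Verstraete \cite[Theorem 3.3]{AMV} asserts that, for every $n\in\bN$, $\ep\in(0,1)$ and $r>-\log\Tr\rho\sigma^0$,
\begin{align}
\frac1n\log\beta_{n,\ep}&\le-S+\frac{4\sqrt2\log\eta}{\sqrt n}\log\frac1\ep-\frac{2\log2}{n},\label{upper}\\
\frac1n\log\beta_{n,\ep}&\ge-S-\frac{4\sqrt2\log\eta}{\sqrt n}\log\frac1{1-\ep},\label{lower}\\
\frac1n\log\beta_{n,e^{-nr}}&\le-H_r-\frac1n\,\frac{h_2(t_r)}{1-t_r}.\label{hoeffding}
\end{align}
Here $\eta:=1+Z(3/2)+Z(1/2)$, $h_2$ is the binary entropy, and $t_r$ is the maximizer in the definition of $H_r$. In \eqref{upper} and \eqref{lower} it is understood that $\supp\rho\subseteq\supp\sigma$, so that $S$ is finite. Sharper expansions for large $n$ have since been found \cite{Li,TH,GW}; their remainders involve further constants that depend on the states.

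The proof in \cite{AMV} combines four results:
\begin{itemize}
\item strong duality for semidefinite programs;
\item the trace inequality of \cite{Aud}, whose short proof by Ozawa \cite{JOPS} rests on the operator monotonicity of $x^t$;
\item the monotonicity of $S_t$, $t>1$, under measurements, used as in \cite{Nagaoka2};
\item the estimate of $S_t-S$ from \cite{TCR}.
\end{itemize}
Cheng and Gao \cite{CG} gave another route to the converse step, through a variational formula for measured R\'enyi divergences and H\"older's inequality. The work closest to ours is that of Cheng and Liu \cite[Theorem 4.2]{CL}. They strengthen the trace inequality by bounding the Holevo--Helstrom error by a harmonic mean of the classical distributions of Nussbaum and Szko\l a \cite{NSz}. Their proof uses a dual variational formula, trace identities for the noncommutative minimum and maximum, and the operator monotonicity of the inverse.

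We use none of these results. Instead, we drop the constraint $0\le T\le I$ and replace the two errors by quadratic expressions, which can be minimized one matrix entry at a time. The minimizer need not even be self-adjoint. The new observation, Lemma \ref{lemma:graph}, is that one orthogonal projection turns it into a test, with separate control of the two errors. The bound \eqref{hoeffding} is then the arithmetic-geometric mean inequality. The converse is H\"older's inequality for the same matrix entries, and Jensen's inequality takes us from $S_t$ to $S$.

One part of the statement needs a correction. The argument in \cite{AMV} picks $c$ with $\cosh c=2\log\frac1\ep$ for \eqref{upper}, and with $\cosh c=2\log\frac1{1-\ep}$ for \eqref{lower}. This is possible only if $\ep\le e^{-1/2}$ and $\ep\ge1-e^{-1/2}$, respectively. We prove that \eqref{upper} is nevertheless true for all $\ep$. In contrast, \eqref{lower} fails for small $\ep$, even for commuting qubit states (Remark \ref{rem:counter}). We prove it unchanged for $\ep\ge1-e^{-1/2}$, and with an additional term $-3/n$ for smaller $\ep$.

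Section \ref{sec:prelim} fixes the notation and contains a scalar estimate. The main theorem is proved in Section \ref{sec:typeII}, except for the values of $\ep$ beyond the reach of the original argument. These need one more scalar lemma and are treated in the Appendix. In Section \ref{sec:mixed}, which the main theorem does not depend on, we show that the same tools bound the mixed error probabilities.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadratic errors}

Fix orthonormal eigenbases of $\rho$ and $\sigma$. Their tensor products give orthonormal bases $(u_i)$ and $(v_j)$ of $\hil^{\otimes n}$ with $\rho_nu_i=a_iu_i$ and $\sigma_nv_j=b_jv_j$. For an operator $M$ we write $M_{ij}:=\langle u_i,Mv_j\rangle$; in particular, $I_{ij}=\langle u_i,v_j\rangle$. Following \cite{NSz}, put
\[
p_n(i,j):=a_i|I_{ij}|^2,\qquad q_n(i,j):=b_j|I_{ij}|^2,
\]
restricted to the pairs for which both numbers are positive. For $n=1$ we denote this non-empty set of pairs by $\X$ and the two measures by $p,q$. Then $p_n=p^{\otimes n}$ and $q_n=q^{\otimes n}$ on $\X^n$, and $\sum_{\X^n}p_n^tq_n^{1-t}=Z(t)^n$.

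For an arbitrary operator $M$ on $\hil^{\otimes n}$, define
\begin{align*}
A(M)&:=\Tr\rho_n(I-M)(I-M)^*=\sum_{i,j}a_i|I_{ij}-M_{ij}|^2,\\
B(M)&:=\Tr\sigma_nM^*M=\sum_{i,j}b_j|M_{ij}|^2.
\end{align*}
For $k,l\ge0$, not both zero, the function $z\mapsto k|z_0-z|^2+l|z|^2$ takes its minimum $kl|z_0|^2/(k+l)$ at $z=kz_0/(k+l)$. Applying this to each entry gives, for $x,y>0$,
\begin{equation}\label{Q}
Q_n(x,y):=\min_M\left\{\frac{A(M)}x+\frac{B(M)}y\right\}=\sum_{\X^n}\left(\frac x{p_n}+\frac y{q_n}\right)^{-1}.
\end{equation}
Since $\X\ne\emptyset$, both $A(M)$ and $B(M)$ are positive at a minimizer. By the weighted arithmetic-geometric mean inequality,
\begin{equation}\label{AMGM}
Q_n(x,y)\le\left(\frac tx\right)^t\left(\frac{1-t}y\right)^{1-t}Z(t)^n,\qquad t\in(0,1).
\end{equation}

\subsection{R\'enyi relative entropies}

Let $f:=\log(p/q)$ on $\X$. Differentiating twice shows that $\psi'(t)$ and $\psi''(t)$ are the mean and the variance of $f$ under $\mu^t:=p^tq^{1-t}/Z(t)$. Thus $\psi''$ is either positive everywhere or identically zero.

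For the rest of this section, assume that $\supp\rho\subseteq\supp\sigma$. Then $p$ is a probability distribution, and with respect to it
\[
S=\Exp f,\qquad Z(1+s)=\Exp e^{sf},\qquad \eta=1+2\Exp\cosh(f/2)\ge3.
\]
If $f'$ is an independent copy of $f$, then
\[
Z(1+s)Z(1-s)=\Exp\cosh\big(s(f-f')\big).
\]
We have $Z(1/2)=\sum\sqrt{pq}\le1$, and hence $Z(3/2)\ge1$. Expanding the product $(Z(3/2)-1)(1-Z(1/2))\ge0$, we get
\begin{equation}\label{cosh}
\Exp\cosh\frac{f-f'}2=Z(3/2)Z(1/2)\le\eta-2.
\end{equation}
The next lemma takes the place of the estimate from \cite{TCR}, where $\eta$ originates.

\begin{lemma}\label{lemma:Renyi}
Let $w:=\sqrt2\log\eta-\frac14$, so that $w>1$. For $0<s\le\frac12$,
\[
S-2w^2s\le S_{1-s}\le S\le S_{1+s}\le S+2w^2s.
\]
\end{lemma}
\begin{proof}
The two inner inequalities are Jensen's inequality $\Exp e^{\pm sf}\ge e^{\pm sS}$. The line $\eta-2$ is tangent to the convex function $\frac38\eta^{4/3}$ at $\eta=8$, and $e^{-1/4}\ge\frac34$, so
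\[
\eta-2\le\tfrac38\eta^{4/3}\le\tfrac12e^w\le\cosh w.
\]
The map $\cosh x\mapsto\cosh(2sx)$, $x\ge0$, is increasing and concave, because its derivative $2s\sinh(2sx)/\sinh x$ is positive and non-increasing. By Jensen's inequality and \eqref{cosh},
\[
s(S_{1+s}-S_{1-s})=\log\Exp\cosh\big(s(f-f')\big)\le\log\cosh(2sw)\le2w^2s^2.
\]
This gives the two outer inequalities.
\end{proof}

\section{Optimal type II errors}\label{sec:typeII}

The following lemma converts any operator into a test.

\begin{lemma}\label{lemma:graph}
For every operator $M$ on $\hil^{\otimes n}$ and every $\theta\in(0,1)$ there is a test $T$ with
\[
\alpha_n(T)\le\frac{A(M)}\theta,\qquad\beta_n(T)\le\frac{B(M)}{1-\theta}.
\]
\end{lemma}
\begin{proof}
Let $s:=\sqrt\theta$, $c:=\sqrt{1-\theta}$ and $W:=(M-c^2I)/(cs)$, so that
\[
M=c(cI+sW),\qquad I-M=s(sI-cW).
\]
In $\hil^{\otimes n}\oplus\hil^{\otimes n}$, let $\Pi$ be the orthogonal projection onto the graph $G:=\{(h,W^*h):h\in\hil^{\otimes n}\}$. Every vector of the form $(-Wh,h)$ lies in $G^\perp$. The map $Vh:=(ch,sh)$ is an isometry, so $T:=V^*\Pi V$ is a test. For every $h$,
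\begin{align*}
\langle h,(I-T)h\rangle&=\dist(Vh,G)^2\le\|Vh-c(h,W^*h)\|^2=\|(I-M)^*h\|^2/s^2,\\
\langle h,Th\rangle&=\dist(Vh,G^\perp)^2\le\|Vh-s(-Wh,h)\|^2=\|Mh\|^2/c^2.
\end{align*}
Sum the first line over $h=u_i$ with weights $a_i$, and the second over $h=v_j$ with weights $b_j$.
\end{proof}

\begin{prop}\label{prop:oneshot}
Let $n\in\bN$ and $\ep\in(0,1)$. For every $y>0$,
\begin{equation}\label{criterion}
Q_n(\ep,y)\le1\quad\Longrightarrow\quad\beta_{n,\ep}\le y.
\end{equation}
For every $t\in[0,1)$,
\begin{equation}\label{Renyi upper}
\log\beta_{n,\ep}\le-nS_t+\frac t{1-t}\log\frac1\ep-\frac{h_2(t)}{1-t}.
\end{equation}
If $\supp\rho\subseteq\supp\sigma$, then for every $s\in(0,1)$,
\begin{equation}\label{Renyi lower}
\log\beta_{n,\ep}\ge-nS_{1+s}-\frac{1+s}s\log\frac1{1-\ep}.
\end{equation}
\end{prop}
\begin{proof}
Suppose that $Q_n(\ep,y)\le1$, and let $M$ be a minimizer in \eqref{Q}. Then $\theta:=A(M)/\ep$ lies in $(0,1)$ and $B(M)\le(1-\theta)y$. So Lemma \ref{lemma:graph} gives \eqref{criterion}.

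For $t\in(0,1)$, take $x=\ep$ in \eqref{AMGM} and choose $y$ to make the right-hand side equal to $1$. Then $\log y$ is the right-hand side of \eqref{Renyi upper}, and \eqref{criterion} applies. The case $t=0$ follows by continuity.

Finally, assume the support condition, so that $b_j>0$ whenever $a_iI_{ij}\ne0$. For any test $T$, H\"older's inequality gives
\begin{align*}
\Tr\rho_nT=\sum_{i,j}a_i\overline{I_{ij}}\,T_{ij}
&\le\sum_{\X^n}\big(p_n^{1+s}q_n^{-s}\big)^{\frac12}\big(a_i|T_{ij}|^2\big)^{\frac{1-s}2}\big(b_j|T_{ij}|^2\big)^{\frac s2}\\
&\le Z(1+s)^{\frac n2}\,(\Tr\rho_nT^2)^{\frac{1-s}2}\,(\Tr\sigma_nT^2)^{\frac s2}.
\end{align*}
As $T^2\le T$, this yields $(1-\alpha_n(T))^{1+s}\le Z(1+s)^n\beta_n(T)^s$, and \eqref{Renyi lower} follows.
\end{proof}

\begin{thm}\label{thm:main}
Let $n\in\bN$.
\begin{enumerate}
\item[(i)] If $\supp\rho\subseteq\supp\sigma$, then for every $\ep\in(0,1)$ the upper bound \eqref{upper} holds, and
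\begin{equation}\label{lower corrected}
\frac1n\log\beta_{n,\ep}\ge-S-\frac{4\sqrt2\log\eta}{\sqrt n}\log\frac1{1-\ep}-\frac{\kappa_\ep}n,
\end{equation}
where $\kappa_\ep:=0$ for $\ep\ge1-e^{-1/2}$ and $\kappa_\ep:=3$ otherwise.
\item[(ii)] For every $r>-\log\Tr\rho\sigma^0$, the supremum defining $H_r$ is attained at a unique $t_r\in[0,1)$, and \eqref{hoeffding} holds. Moreover, $t_r>0$ if and only if $r<-\psi(0)-\psi'(0)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $w$ be as in Lemma \ref{lemma:Renyi}, and put $s:=1/(2w\sqrt n)\le\frac12$. For every $\ell\ge\frac12$,
\[
2nw^2s+\frac{1+s}s\,\ell=w\sqrt n\,(1+2\ell)+\ell\le(4w+1)\sqrt n\,\ell=4\sqrt{2n}\,\ell\log\eta.
\]
If $\ell:=\log\frac1{1-\ep}\ge\frac12$, then this estimate, \eqref{Renyi lower} and Lemma \ref{lemma:Renyi} give \eqref{lower corrected} with $\kappa_\ep=0$. If $\ell:=\log\frac1\ep\ge\frac12$, then \eqref{Renyi upper} with $t=1-s$ gives \eqref{upper} in the same way, since $h_2(s)/s\ge2\log2$ by concavity. The two cases with $\ell<\frac12$ are proved in the Appendix.

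(ii) The derivative of $(-tr-\psi(t))/(1-t)$ is $N(t)/(1-t)^2$, where
\begin{equation}\label{N}
N(t):=-r-\psi(t)-(1-t)\psi'(t).
\end{equation}
Since $N'(t)=-(1-t)\psi''(t)$, the function $N$ is constant or strictly decreasing on $[0,1]$. Also $N(1)=-r-\log\Tr\rho\sigma^0<0$. Hence there is a unique maximizer $t_r<1$, and it is positive exactly when $N(0)>0$. Now \eqref{hoeffding} is \eqref{Renyi upper} with $\ep=e^{-nr}$ and $t=t_r$.
\end{proof}

\begin{rem}\label{rem:counter}
There is no $n$ for which \eqref{lower} holds for all states and all $\ep$. Take
\[
\rho=\operatorname{diag}(1-x,x),\qquad\sigma=\operatorname{diag}(\tfrac12,\tfrac12),\qquad\ep=1-(1-x)^n.
\]
The test $\operatorname{diag}(1,0)^{\otimes n}$ shows that $\beta_{n,\ep}\le2^{-n}$. Here $S=\log2-h_2(x)$ and $\eta\le2+\sqrt2$, so $4\sqrt2\log\eta<8$. Thus \eqref{lower} would imply
\[
h_2(x)\le8\sqrt n\,\log\frac1{1-x}.
\]
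This is false for small $x$, because $h_2(x)\ge x\log(1/x)$. For $n=1$ it fails at $\ep=x=10^{-4}$.
\end{rem}

\begin{rem}
What is new in Proposition \ref{prop:oneshot} is the proof. The inequalities \eqref{Renyi upper} and \eqref{Renyi lower} appear in \cite{AMV}, the latter going back to \cite{ON,Nagaoka2}. Up to scaling, $Q_n$ is the harmonic mean of \cite{CL}, where the step \eqref{AMGM} is also used, and \eqref{criterion} can be deduced from their Theorem 4.2 by duality. The idea of bounding an error through the best-approximation property of a projection occurs in \cite{Li}, for the type I error and a different subspace.
\end{rem}

\section{The mixed error probabilities}\label{sec:mixed}

For $a\in\bR$, let $e_n(a):=\min_{T\text{ test}}\{e^{-na}\alpha_n(T)+\beta_n(T)\}$. A test satisfies $T^2\le T$ and $(I-T)^2\le I-T$, so \eqref{Q} gives
\begin{equation}\label{NSz}
Q_n(x,y)\le\frac{\alpha_n(T)}x+\frac{\beta_n(T)}y.
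\end{equation}
This is the lower bound of \cite{NSz}, in the harmonic form given in \cite{CL}.

\begin{thm}\label{thm:mixed}
Let $-\psi(1)<r<-\psi(0)-\psi'(0)$, $a_r:=H_r-r$ and $R:=\max f-\min f$. For every $n\in\bN$,
\[
-H_r-\frac{\log(n+1)}n-\frac{R+\log2}n\le\frac1n\log e_n(a_r)\le-H_r.
\]
\end{thm}
\begin{proof}
Write $t=t_r\in(0,1)$ and $a=a_r$. The function \eqref{N} vanishes at $t$, whence $a=\psi'(t)$ and $H_r=ta-\psi(t)$. Lemma \ref{lemma:graph} with $\theta=t$, followed by \eqref{AMGM}, gives
\[
e_n(a)\le Q_n(te^{na},1-t)\le e^{-nH_r}.
\]

Under $(\mu^t)^{\otimes n}$, the variable $Y:=\log(p_n/q_n)-na=\sum_k(f_k-a)$ is a centred sum of i.i.d.\ terms. Let $P$ be the probability that $|Y|\le R$. By \eqref{NSz},
\[
e_n(a)\ge\frac12\sum_{\X^n}q_n\min\{e^Y,1\}\ge\frac12\sum_{\X^n}q_ne^{tY-|Y|}\ge\frac12e^{-nH_r-R}P.
\]
It remains to show that $P\ge1/(n+1)$, which is clear if $R=0$. Otherwise, let $Y'$ be obtained from $Y$ by replacing $f_1$ with an independent copy $f_1'$. The signs of $Y$ and $Y'$ can differ only if $|Y|\le R$. Therefore
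\begin{align*}
R(1-P)\le\Exp|Y|&=n\Cov(f_1,\sgn Y)\\
&=\tfrac n2\Exp\big[(f_1-f_1')(\sgn Y-\sgn Y')\big]\le nRP.\qedhere
\end{align*}
\end{proof}

\begin{rem}
This implies \cite[Theorem 4.7]{AMV}, which is proved there by the method of types. In that bound the coefficient of $(\log n)/n$ is $3(d^2-1)/2$ and $n\ge d^2(d^2-1)$ is required, where $d\ge2$ is the dimension of the joint support.
\end{rem}

\section{Closing remarks}

Lemma \ref{lemma:graph} also lets one imitate any classical test $\tau:\X^n\to[0,1]$ between $p_n$ and $q_n$. Put $M_{ij}:=\tau(i,j)I_{ij}$, where outside $\X^n$ we set $\tau:=1$ if $b_j=0$ and $\tau:=0$ otherwise. The errors of the resulting quantum test are at most $1/\theta$ and $1/(1-\theta)$ times those of $\tau$. This is an achievability counterpart to the converse in \cite[Theorem 1]{LVK}.

We have not tried to optimize $\kappa_\ep$. In particular, we do not determine for which $\ep<1-e^{-1/2}$ the uncorrected bound \eqref{lower} holds for all states and all $n$.

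\appendix
\renewcommand{\thesection}{Appendix:}
\section{The remaining values of $\ep$}
\renewcommand{\thesection}{\Alph{section}}

Here we complete the proof of Theorem \ref{thm:main}(i). Assume that $\supp\rho\subseteq\supp\sigma$ and take expectations with respect to $p_n$. Then $L:=\log(p_n/q_n)$ is a sum of $n$ independent copies of $f$, and
\[
\Exp L=nS,\qquad Q_n(x,y)=\Exp\frac1{x+ye^L}.
\]
In particular, $Q_n(1,\lambda)$ takes every value in $(0,1)$ as $\lambda$ runs over $(0,\infty)$. Both remaining bounds come from the next lemma. The variance estimate in its proof is of Efron--Stein type \cite{ES}.

\begin{lemma}\label{lemma:logistic}
Let $Y=c+L$ or $Y=c-L$, with $c\in\bR$. Put $g:=e^Y/(1+e^Y)$ and $\delta:=\Exp g$. Then
\[
\Exp Y\le\log\frac\delta{1-\delta}+\frac{2\delta}{\sqrt{1-\delta}}\sqrt n\log\eta+2\sqrt\delta.
\]
\end{lemma}
\begin{proof}
Let $F:=\log(1+e^Y)=-\log(1-g)$. Then
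\[
Y=F+\log g,\qquad(1-\delta)\Exp F=\Exp[(1-g)F]+\Cov(F,g).
\]
By concavity, $\Exp\log g\le\log\delta$ and $\Exp[(1-g)F]\le-(1-\delta)\log(1-\delta)$. Since $\Var g\le\delta(1-\delta)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{step1}
\Exp Y\le\log\frac\delta{1-\delta}+\sqrt{\frac{\delta\Var F}{1-\delta}}.
\end{equation}

Write $Y=c+\sum_k\xi_k$, where the $\xi_k$ are independent copies of $\pm f$. Let $F'$ be obtained from $F$ by replacing $\xi_1$ with an independent copy $\xi_1'$, and put $D:=\max\{\xi_1-\xi_1',0\}$. Both $F$ and $Y-F$ are increasing functions of $Y$, so their covariance is non-negative. Moreover, $F$ is convex in $Y$ with derivative $g$. Hence
\[
\Var F\le\Cov(Y,F)=n\Cov(\xi_1,F)=n\Exp[D(F-F')]\le n\Exp[D^2g].
\]
Define $m,z\ge0$ by $m^2:=\Exp[D^2g]/\delta$ and $z^2:=(1-\delta)/(n\delta)$. In view of \eqref{step1}, it suffices to show that $m\le2\log\eta+2z$.

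Let $g_k:=\Exp[g\,|\,\xi_k]$. The variables $g_k-\delta$ have equal $L^2$ norms and are projections of $g-\delta$ onto mutually orthogonal subspaces. So $n\Var g_1\le\Var g$, and therefore $\Exp g_1^2\le\delta^2(1+z^2)$. By symmetry and \eqref{cosh},
\[
4\Exp\cosh^2\frac D4=2+2\Exp\cosh\frac D2=3+\Exp\cosh\frac{f-f'}2\le\eta+1.
\]
Apply Jensen's inequality to the convex function $\cosh\sqrt x$ with the probability density $g/\delta$. As $D$ depends only on $\xi_1$ and $\xi_1'$, we may then replace $g$ by $g_1$, and the Cauchy--Schwarz inequality gives
\[
e^{m/2}+2\le4\cosh^2\frac m4\le\frac4{\delta^2}\left(\Exp\Big[g_1\cosh\frac D4\Big]\right)^2\le(1+z^2)(\eta+1).
\]
Since $\eta\ge3$ and $e^z-1\ge ze^{z/2}\ge\frac e2z^2$, we conclude that $e^{m/2}\le\eta(1+\frac43z^2)\le\eta e^z$.
\end{proof}

\begin{proof}[Proof of \eqref{upper} for $\ell:=\log\frac1\ep<\frac12$]
Choose $\lambda$ with $Q_n(1,\lambda)=\ep$. Then $Q_n(\ep,\lambda\ep)=1$, so $\beta_{n,\ep}\le\lambda\ep$ by \eqref{criterion}. For $Y=\log\lambda+L$ we have $\delta=1-\ep$, and Lemma \ref{lemma:logistic} gives
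\[
\log(4\beta_{n,\ep})+nS\le4\sinh(\ell/2)\sqrt n\log\eta+\log(4\delta)+2\sqrt\delta.
\]
By convexity, $4\sinh(\ell/2)\le8\sinh(1/4)\,\ell\le2.03\,\ell$. We also have $\delta(1-\delta)^2\le\frac4{27}$ and $2\sqrt\delta\le2\delta+\frac12\le2\ell+\frac12$. Using $\eta\ge3$, we get
\[
\log(4\delta)+2\sqrt\delta\le4\ell+\log\tfrac{16}{27}+\tfrac12\le4\ell-0.02\le3.96\,\ell\le3.61\,\ell\sqrt n\log\eta.
\]
The claim follows, since $2.03+3.61<4\sqrt2$.
\end{proof}

\begin{proof}[Proof of \eqref{lower corrected} for $\ell:=\log\frac1{1-\ep}<\frac12$]
Put $\delta:=\ep(2-\ep)=1-e^{-2\ell}$ and choose $\lambda$ with $Q_n(1,\lambda)=\delta$. By \eqref{NSz}, $\beta_{n,\ep}\ge\lambda(\delta-\ep)=\lambda\ep(1-\ep)$. For $Y=-\log\lambda-L$ we have $\Exp g=\delta$, and Lemma \ref{lemma:logistic} gives
\[
-\log\beta_{n,\ep}-nS\le4\sinh(\ell)\sqrt n\log\eta+3\ell+\log(2-\ep)+2\sqrt\delta.
\]
Here $4\sinh\ell\le8\sinh(1/2)\,\ell\le4.17\,\ell$, $\log(2-\ep)\le0.7$ and $2\sqrt\delta\le1.6$, while
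\[
3\ell\le1.6\,\ell+0.7\le1.46\,\ell\sqrt n\log\eta+0.7.
\]
The claim follows, since $4.17+1.46<4\sqrt2$ and $0.7+1.6+0.7=3$.
\end{proof}

\end{document}
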